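\documentclass[a4paper]{article}
\usepackage[margin=25mm]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\RR}{\mathbb{R}}
\newcommand{\CC}{\mathbb{C}}
\newcommand{\HH}{\mathbb{H}}
\newcommand{\FF}{\mathbb{F}}
\newcommand{\I}{\mathbb{I}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\DeclareMathOperator{\Tr}{Tr}
\DeclareMathOperator{\vol}{vol}
\allowdisplaybreaks

\title{Widely Linear, Improper and Coupled Gaussian Matrix Products:\\
From Reversibility to Exact Lyapunov Spectra}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We consider products of independent copies of the $n\times n$ Gaussian matrix
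\[
W=\sqrt{1+\tau}\,G_++\sqrt{1-\tau}\,G_-\,,\qquad -1<\tau<1,
\]
where $G_\pm$ are the even and odd parts of a real, complex or quaternion Ginibre matrix under an involutive $*$-automorphism. This family contains the widely linear layers $x\mapsto c_1G_1x+c_2G_2\bar x$, matrices with i.i.d.\ improper complex Gaussian entries, and pairs of Ginibre chains of equal entry variance coupled by Gaussian blocks. The isotropy behind the classical formulas for Lyapunov exponents is in general lost when $\tau\ne0$. We prove that the induced Markov chain on every Grassmannian is nevertheless reversible, and we find its stationary law. We then show that the sum of the $k$ largest exponents is obtained by differentiating the normalizing constant of this law with respect to the dimension. This expresses all exponents, for every $n$, through hypergeometric functions of matrix argument. For improper entries these reduce to Gauss functions, which join Newman's real spectrum to Forrester's complex one. As an application, we obtain the growth rates of all singular values of a deep improper Gaussian product mixed with its complex conjugate.
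\end{abstract}

\tableofcontents

\section{Introduction}

The Lyapunov exponents of a product of random matrices control the propagation of signals through deep networks, multi-stage channels and disordered media. They exist under mild assumptions \cite{FK}, and Furstenberg's formula writes them as integrals against stationary laws of random subspaces \cite{Fur,BL}. These laws are rarely known, so exact spectra are scarce.

The main source of exact spectra in arbitrary dimension is isotropy: if the factors are unitarily invariant, every subspace is stretched in the same way. Newman solved the real Ginibre ensemble by this argument \cite{CN,New}. The complex and quaternion ensembles, and other invariant ensembles, followed \cite{For13,Kar,ABK,Ips,FZ}. Non-uniform stationary laws are known for special $2\times2$ matrices related to continued fractions \cite{CL,ALP,MTW} and for some analogues on positive definite matrices \cite{HM,ABO}. Recently, Grabsch \cite{Gra} obtained the spectrum of the multichannel Schr\"odinger equation with an isotropic random potential in the unitary class.

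The basic models of complex signal processing \cite{PC,SS} are not isotropic. A complex Gaussian matrix is improper when its entries have nonzero pseudo-variance, and it then distinguishes real directions from complex ones. A widely linear map acts on a signal and on its conjugate with different strengths, and it then distinguishes complex subspaces from other real subspaces. Motivated by complex-valued neural networks \cite{Kan2}, Kanazawa \cite{Kan} introduced the ensemble $c_1H+c_2\overline H+Z$, where $H$ is a product of two improper Gaussian matrices. Under a self-averaging assumption, he derived a sextic equation for its large-dimensional spectrum. He also asked about longer products and more general conjugate-coupled architectures.

We solve the infinite-depth problem for square, identically distributed Gaussian factors at every finite dimension. Our starting point is that impropriety and wide linearity are instances of one structure. In both, the covariance of the factor is proportional to $\mathrm{id}+\tau\sigma$, where $\sigma$ is an involutive $*$-automorphism of the matrix algebra over $\RR$, $\CC$ or $\HH$. For every such $\sigma$ and every $|\tau|<1$, we find the stationary law on $k$-dimensional subspaces (Theorem~\ref{th:rev}). If $\cN_k(n,\tau)$ is its normalizing constant and $\beta=1,2,4$ is the real dimension of the field, we prove (Theorem~\ref{th:main}) that
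\begin{equation}\label{eq:main}
\lambda_1+\dots+\lambda_k=\frac12\sum_{i=1}^k\psi\Big(\frac{\beta(n-i+1)}2\Big)-\frac1\beta\,\frac{\partial}{\partial\nu}\log\cN_k(\nu,\tau)\Big|_{\nu=n}
\end{equation}
for all $1\le k\le n$. Here $\psi$ is the digamma function, and $\cN_k(\nu,\tau)$ is an explicit hypergeometric function. For i.i.d.\ centered complex Gaussian entries of variance $1$ and pseudo-variance $\tau\in(-1,1)$, the result is
\begin{equation}\label{eq:improper}
\lambda_1+\dots+\lambda_k=\frac12\sum_{i=1}^k\psi(n-i+1)-\frac12\,\frac{\partial}{\partial\nu}\log{}_2F_1\Big(\frac{\nu-k}2,\frac k2;\frac{\nu+1}2;\tau^2\Big)\Big|_{\nu=n}.
\end{equation}

The proof has two ingredients. First, a change of basis inside the image of a subspace turns a covariance of the form $\mathrm{id}+\tau\sigma$ into an inverse covariance of the form $\mathrm{id}-\tau\sigma$. A subspace and its image then become the row and column spaces of one random matrix whose law is invariant under the adjoint. This gives reversibility. Second, each Taylor coefficient of the normalizing constant is a quadratic form that depends rationally on the dimension. The two terms in its derivative are exactly the two terms in Furstenberg's formula.

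To our knowledge, these spectra and stationary laws have not been published in general dimension. For coupled chains and $k=1$, the dynamics is a M\"obius recursion with beta-prime multipliers, close to those of \cite{CL,ALP}, and we claim no priority for that one-dimensional stationary law. The Jacobi integrals used to evaluate $\cN_k$ are classical \cite{Kaneko,Yan,LogGas}.

Section~\ref{sc:prel} defines the ensembles. Section~\ref{sc:spec} states and proves the main results, derives their scalar reductions, and treats the deep version of Kanazawa's ensemble. Section~\ref{sc:valid} compares the formulas with independent calculations, and Section~\ref{sc:conc} lists remaining questions. The appendices contain the special-function facts and two technical arguments.

\section{Preliminaries}\label{sc:prel}

\subsection{Notation and Definitions}

Let $\FF\in\{\RR,\CC,\HH\}$ and $\beta=\dim_\RR\FF$. Scalars act on vectors from the right. We regard $\FF^{n\times k}$ as a real Euclidean space with $\ip XY=\operatorname{Re}\Tr X^*Y$, and $\|\cdot\|$ is the operator norm. The determinant of a Hermitian $k\times k$ matrix is the product of its $k$ real eigenvalues. We put $\vol(Y)=\det(Y^*Y)^{1/2}$, so that $\vol(YR)=\vol(Y)\vol(R)$ for square $R$. A \emph{frame} is a matrix $V\in\FF^{n\times k}$ with $V^*V=\I_k$. We write $(a)_x=\Gamma(a+x)/\Gamma(a)$.

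A \emph{standard Gaussian} matrix $G$ has density proportional to $e^{-\ip GG}$. For real $\nu>k-1$, let $A_\nu$ be a $k\times k$ Wishart matrix, with density proportional to
\begin{equation}\label{eq:wishart}
(\det A)^{\beta(\nu-k+1)/2-1}e^{-\Tr A},\qquad A>0 .
\end{equation}
We use two classical facts \cite[Ch.~3]{LogGas}, \cite[Sec.~2]{FZ}.
\begin{itemize}
\item \emph{Polar decomposition.} A standard Gaussian $G\in\FF^{n\times k}$ with $k\le n$ equals $V'A^{1/2}$, where $V'$ is a uniform frame independent of $A=G^*G\sim A_n$.
\item \emph{Bartlett decomposition.} $A_\nu=R^*R$, where $R$ is upper triangular with independent entries. The entries above the diagonal are standard Gaussian, and $R_{ii}^2$ has the gamma law of shape $\beta(\nu-i+1)/2$.
\end{itemize}
The symbol $F_r^{(\alpha)}(a,b;c;x)$ denotes the hypergeometric function ${}_2F_1^{(\alpha)}(a,b;c;x\I_r)$ of matrix argument, recalled in Appendix~\ref{app:jack}. It equals $1$ for $r=0$ and the Gauss function for $r=1$.

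\subsection{Problem Setup}

Let $\theta$ be the identity or, when $\FF=\CC$, possibly entrywise conjugation. Let $J$ be unitary with $J\theta(J)=\varepsilon\I_n$, where $\varepsilon=\pm1$. Then
\[
\sigma(Y)=J\theta(Y)J^*
\]
is an orthogonal involution of $\FF^{n\times n}$ that preserves products and adjoints. By the Skolem--Noether theorem and the usual normal forms for $J$, every real-linear involutive $*$-automorphism is unitarily equivalent to one in Table~\ref{tb:cases}.

\begin{table}[ht]
\centering
\caption{The involutions. Here $\Omega=\I_{n/2}\otimes\left(\begin{smallmatrix}0&-1\\1&0\end{smallmatrix}\right)$, which requires even $n$, and $p+q=n$.}\label{tb:cases}
\medskip
\begin{tabular}{|c||c|c|c|c|l|}
\hline
Case&$\FF$&$\theta$&$J$&$\varepsilon$&Ensemble\\\hline\hline
(a)&$\CC$&conjugation&$\I_n$&$+$&improper complex entries\\
(b)&$\CC$&conjugation&$\Omega$&$-$&complex to quaternion crossover\\
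(c)&$\RR$&identity&$\Omega$&$-$&widely linear layers\\
(d)&$\HH$&identity&$i\I_n$&$-$&improper quaternion entries\\
(e)&$\RR,\CC,\HH$&identity&$\operatorname{diag}(\I_p,-\I_q)$&$+$&two coupled chains\\\hline
\end{tabular}
\end{table}

For a standard Gaussian $G\in\FF^{n\times n}$ and $-1<\tau<1$, define
\begin{equation}\label{eq:W}
W=\sqrt{1+\tau}\,\frac{G+\sigma(G)}2+\sqrt{1-\tau}\,\frac{G-\sigma(G)}2 .
\end{equation}
Its covariance operator is $\frac12(\mathrm{id}+\tau\sigma)$. Three cases have familiar descriptions.
\begin{itemize}
\item In Case~(a), the entries are i.i.d.\ with variance $1$ and pseudo-variance $\tau$. A complex pseudo-variance reduces to a real one by a global phase.
\item In Case~(c), identify $\RR^n$ with $\CC^{n/2}$. Then $W$ is distributed as $x\mapsto c_1G_1x+c_2G_2\bar x$, where $G_1,G_2$ are independent standard complex Gaussian matrices, $|c_1|^2+|c_2|^2=1$ and $\tau=|c_1|^2-|c_2|^2$.
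\item In Case~(e), $W=\sqrt{1+\tau}\left(\begin{smallmatrix}G_{11}&\eta G_{12}\\\eta G_{21}&G_{22}\end{smallmatrix}\right)$ with $\eta^2=\frac{1-\tau}{1+\tau}$. We put $\delta=p-q$.
\end{itemize}

Let $W_1,W_2,\dots$ be independent copies of $W$, and let $s_1\ge\dots\ge s_n$ denote singular values over $\FF$. Our objects are
\[
\lambda_j=\lim_{L\to\infty}\frac1L\log s_j(W_L\cdots W_1),\qquad\Lambda_k(\tau)=\lambda_1+\dots+\lambda_k .
\]
Since $W$ is a nondegenerate Gaussian matrix, $\log\|W^{\pm1}\|$ is integrable. The limits therefore exist almost surely and in mean \cite{FK,BL}.

\section{Exact Spectral Analysis}\label{sc:spec}

\subsection{Main Results}

Fix $1\le k\le n$. For $G\in\FF^{n\times k}$, define
\[
B(G)=G^*J\theta(G)\ \in\ \cS=\{S\in\FF^{k\times k}:\theta(S)^*=\varepsilon S\}.
\]
For a frame $V$ we have $\|B(V)\|\le1$. In Case~(a), for example, $B(V)=V^*\overline V$ is the overlap of a subspace with its conjugate. For $S\in\cS$ with $\|S\|<1$ and any $\nu$, put
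\begin{equation}\label{eq:w}
w_\nu(S)=\begin{cases}\det(\I_k-SS^*)^{-\beta\nu/4}&\text{in Cases (a)--(d)},\\[2pt]
\det(\I_k-S)^{-\beta(\nu+\delta)/4}\det(\I_k+S)^{-\beta(\nu-\delta)/4}&\text{in Case (e)}.\end{cases}
\end{equation}
The number $w_\nu(\tau B(V))$ depends only on the span of $V$.

\begin{theorem}[Stationary law]\label{th:rev}
Let $W$ be given by \eqref{eq:W} in any case of Table~\ref{tb:cases}, with $|\tau|<1$ and $1\le k\le n$. The Markov chain $\mathcal V\mapsto W\mathcal V$ on $k$-dimensional subspaces of $\FF^n$ is reversible with respect to
\[
\pi_k(dV)=\frac{w_n(\tau B(V))}{K(\tau)}\,dV,\qquad K(\tau)=\int w_n(\tau B(V))\,dV,
\]
where $dV$ is the uniform law. It has no other stationary law.
\end{theorem}

With the parameters of Table~\ref{tb:par}, define
\begin{equation}\label{eq:N}
\cN_k(\nu,\tau)=\begin{cases}F_r^{(\alpha)}(a,b;c;\tau^2)&\text{in Cases (a)--(d)},\\[4pt]
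\dfrac{(1-\tau)^{k\beta\delta/2}}{(1+\tau)^{2ka}}\,F_r^{(\alpha)}\Big(a,b;c;\dfrac{4\tau}{(1+\tau)^2}\Big)&\text{in Case (e)}.\end{cases}
\end{equation}
At $\nu=n$ every row of the table satisfies $c>(r-1)/\alpha$. By Appendix~\ref{app:jack}, $\cN_k$ is therefore jointly analytic near $\{n\}\times(-1,1)$.

\begin{table}[ht]
\centering
\caption{Parameters of the hypergeometric function in \eqref{eq:N}.}\label{tb:par}
\medskip
\renewcommand{\arraystretch}{1.2}
\begin{tabular}{|c||c|c|c|c|c|}
\hline
Case&$\alpha$&$r$&$a$&$b$&$c$\\\hline\hline
(a)&$2$&$k$&$(k+1)/2$&$\nu/2$&$(\nu+1)/2$\\
(b)&$1/2$&$\lfloor k/2\rfloor$&$2\lceil k/2\rceil-1$&$\nu$&$\nu-1$\\
(c)&$1$&$\lfloor k/2\rfloor$&$\lceil k/2\rceil-1/2$&$\nu/2$&$(\nu-1)/2$\\
(d)&$1$&$k$&$k+1/2$&$\nu$&$\nu+1/2$\\
(e)&$2/\beta$&$k$&$\beta(\nu+\delta)/4$&$\beta(\nu+\delta)/4$&$\beta\nu/2$\\\hline
\end{tabular}
\end{table}

\begin{theorem}[Lyapunov spectrum]\label{th:main}
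Under the assumptions of Theorem~\ref{th:rev}, $K(\tau)=\cN_k(n,\tau)$, and $\Lambda_k(\tau)$ is given by \eqref{eq:main}. In Case~(e) the derivative is taken at fixed $\delta$.
\end{theorem}

The two theorems are proved in the next two subsections.

\subsection{Reversibility and Construction of the Stationary Law}

For $R\in\FF^{k\times k}$, let $\rho_R(S)=R^*S\theta(R)$. This map preserves $\cS$, its adjoint is $\rho_{R^*}$, and
\begin{equation}\label{eq:equiv}
B(GR)=\rho_RB(G).
\end{equation}
For $S\in\cS$, define a real-linear operator on $\FF^{n\times k}$ by $\sigma_S(G)=J\theta(G)S^*$.

\begin{lemma}\label{lem:alg}
The operator $\sigma_S$ is self-adjoint, and
\[
\sigma_S^2(G)=GSS^*,\qquad\ip G{\sigma_SG}=\ip S{B(G)}.
\]
If $\|S\|<1$ and $G$ is standard Gaussian, then $\EE\,e^{\ip S{B(G)}}=w_n(S)$.
\end{lemma}

\begin{proof}
We have $\theta(J)^*=\varepsilon J$ and $\theta(S)=\varepsilon S^*$. The adjoint of $\sigma_S$ is $G\mapsto\theta(J^*GS)=J\theta(G)S^*$, which is $\sigma_S$. Its square is $G\mapsto J\theta(J)G\theta(S)^*S^*=GSS^*$. The formula for the quadratic form follows from cyclicity of the real trace.

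The expectation equals $\det_\RR(\mathrm{id}-\sigma_S)^{-1/2}$. Right multiplication by a Hermitian matrix $T$ has real determinant $(\det T)^\beta$ on each row. In Case~(e), $\sigma_S$ multiplies $p$ rows by $S$ and $q$ rows by $-S$, which gives \eqref{eq:w}.

In the other cases $\sigma_S$ anticommutes with a left multiplication: by $i$ in (a) and (b), by $\operatorname{diag}(1,-1,\dots,1,-1)$ in (c), and by the quaternion $j$ in (d). Its spectrum is thus symmetric about zero, and
\[
{\det}_\RR(\mathrm{id}-\sigma_S)^2={\det}_\RR(\mathrm{id}-\sigma_S^2)=\det(\I_k-SS^*)^{\beta n}.\qedhere
\]
\end{proof}

\begin{proof}[Proof of Theorem~\ref{th:rev}]
Fix a frame $V$ and let $S=B(V)$. The map $G\mapsto GV^*$ is an isometric embedding with adjoint $Y\mapsto YV$, and $\sigma(GV^*)V=\sigma_S(G)$. Hence $WV$ has covariance $\frac12(\mathrm{id}+\tau\sigma_S)$. Set
\begin{equation}\label{eq:tilde}
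\widetilde G=WV(\I_k-\tau^2SS^*)^{-1/2}=(\mathrm{id}-\tau^2\sigma_S^2)^{-1/2}(WV),
\end{equation}
where the second equality uses Lemma~\ref{lem:alg}. The first expression shows that $\widetilde G$ and $WV$ have the same span. The second shows that $\widetilde G$ has covariance $\frac12(\mathrm{id}-\tau\sigma_S)^{-1}$. Its density relative to the standard Gaussian law is therefore
\[
e^{\tau\ip S{B(G)}}/w_n(\tau S).
\]

Now draw the frame $V$ with density $w_n(\tau B(V))/K(\tau)$. The denominator cancels. So $(V,\widetilde G)$ has density $e^{\tau\xi}/K(\tau)$, where
\[
\xi=\ip{B(V)}{B(G)},
\]
relative to the reference law under which $V$ is uniform and $G$ is an independent standard Gaussian matrix. Write $G=V'A^{1/2}$. Under the reference law, $V$ and $V'$ are uniform and $V,V',A$ are independent. By \eqref{eq:equiv},
\[
\xi=\ip{B(V)}{\rho_{A^{1/2}}B(V')} .
\]
This is symmetric in $V$ and $V'$, because $\rho_{A^{1/2}}$ is self-adjoint. The current subspace and the next one are thus exchangeable, which is reversibility.

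Finally, $|\xi|\le\Tr A$. The transition density $\EE_A[e^{\tau\xi}]/w_n(\tau B(V))$ is therefore bounded below by a positive constant, and Doeblin's criterion gives uniqueness.
\end{proof}

We next write Furstenberg's formula in these variables. For the rest of the derivation, expectations involving $\xi$, $S=B(V)$ and $A=G^*G$ refer to the reference law.

\begin{lemma}\label{lem:fur}
We have $K(\tau)=\EE\,e^{\tau\xi}$ and
\begin{equation}\label{eq:fur}
2K(\tau)\Lambda_k(\tau)=\EE\Big[\big(\log\det A+\log\det(\I_k-\tau^2SS^*)\big)e^{\tau\xi}\Big].
\end{equation}
Both expectations are holomorphic in $|\tau|<1$. Moreover, $\Lambda_k(0)$ is the digamma term in \eqref{eq:main}.
\end{lemma}

\begin{proof}
Let $V_0\sim\pi_k$ be independent of $H=W_L\cdots W_1$. Stationarity and multiplicativity of volume give $\EE\log\vol(HV_0)=L\,\EE\log\vol(WV_0)$. If the frame $U$ consists of the $k$ leading right singular vectors of $H$, then
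\[
\vol(U^*V_0)\prod_{j\le k}s_j(H)\le\vol(HV_0)\le\prod_{j\le k}s_j(H).
\]
For a uniform frame $V'$, the variable $\log\vol(U^*V')=\log\vol(U^*G)-\log\vol(G)$ is integrable, with a law independent of $U$. Since $\pi_k$ has bounded density, $\EE|\log\vol(U^*V_0)|$ is bounded uniformly in $L$. Hence $\Lambda_k=\EE\log\vol(WV_0)$.

Substituting \eqref{eq:tilde} and the joint density of $(V,\widetilde G)$ gives \eqref{eq:fur}. Holomorphy follows from $|\xi|\le\Tr A$ and $\|S\|\le1$. The value at $\tau=0$ follows from the Bartlett decomposition.
\end{proof}

\subsection{Derivation via Continuation in the Dimension}

We prove Theorem~\ref{th:main} by comparing Taylor coefficients in $\tau$. Call the dimensions $N=n,n+2,n+4,\dots$ \emph{admissible}. In each of them we use the same row of Table~\ref{tb:cases}, with the same $\delta$ in Case~(e). The space $\cS$ does not depend on $N$. Let $S_N=B(V)$ for a uniform frame $V\in\FF^{N\times k}$.

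\paragraph{Step 1.} We construct an operator that depends polynomially on the dimension. Fix $m\ge0$. On real homogeneous polynomials of degree $m$ on $\cS$, use the Fischer inner product $(f,g)=f(\partial)g$, computed in orthonormal coordinates. It satisfies
\begin{equation}\label{eq:fischer}
\big(f,\ip{\cdot}{S}^m/m!\big)=f(S),\qquad(f\circ\rho_R,g)=(f,g\circ\rho_{R^*}).
\end{equation}
Let $\cP_m$ be the subspace of polynomials invariant under $\rho_U$ for all unitary $U$. For real $\nu>k-1$, define
\[
\cR_\nu f=\EE\big[f\circ\rho_{A_\nu^{1/2}}\big],\qquad f\in\cP_m .
\]
The Wishart law is invariant under unitary conjugation, so $\cR_\nu$ maps $\cP_m$ to itself.

\begin{lemma}\label{lem:R}
For $\nu>k-1$, the operator $\cR_\nu$ is self-adjoint and positive definite, and it is a polynomial in $\nu$.
\end{lemma}

\begin{proof}
By \eqref{eq:fischer}, composition with $\rho_{A^{1/4}}$ is self-adjoint and invertible. Its square, composition with $\rho_{A^{1/2}}$, is positive definite, and so is the average over $A$.

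Write $A_\nu=R^*R$ in Bartlett form. Then $R=UA_\nu^{1/2}$ with $U$ unitary, so invariance of $f$ gives
\[
(\cR_\nu f)(S)=\EE f\big(RS\theta(R)^*\big).
\]
The integrand is a polynomial in the real coordinates of $R$. By invariance again, it is unchanged when any row of $R$ changes sign. The off-diagonal entries are independent and symmetric, with laws that do not involve $\nu$. Averaging over them therefore leaves a polynomial in $R_{11}^2,\dots,R_{kk}^2$. The moments of these gamma variables are polynomials in $\nu$.
\end{proof}

\paragraph{Step 2.} We express the normalizing constant through $\cR_\nu$. Let $w_{\nu,m}\in\cP_m$ be the part of degree $m$ in the Taylor series of $w_\nu$ at $S=0$. It is a polynomial in $\nu$. By Lemma~\ref{lem:R},
\begin{equation}\label{eq:z}
z_m(\nu)=\big(w_{\nu,m},\cR_\nu^{-1}w_{\nu,m}\big)
\end{equation}
is a rational function with no pole in $\nu>k-1$.

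For admissible $N$, put $h_N(T)=\EE\ip T{S_N}^m/m!$ for $T\in\cS$. Then $h_N\in\cP_m$, and \eqref{eq:fischer} gives
\begin{equation}\label{eq:h}
(f,h_N)=\EE f(S_N).
\end{equation}
Let $G=V'A^{1/2}$ be a standard Gaussian $N\times k$ matrix, so that $\ip T{B(G)}=\ip{\rho_{A^{1/2}}T}{B(V')}$. By \eqref{eq:wishart}, the weight $(\det A)^{\beta s/2}$ changes the law of $A$ from that of $A_N$ to that of $A_{N+s}$. For $s>-1$ we obtain
\begin{equation}\label{eq:shift}
\EE\Big[(\det A)^{\beta s/2}\,\frac{\ip T{B(G)}^m}{m!}\Big]=\gamma_N(s)\,(\cR_{N+s}h_N)(T),\qquad\gamma_N(s)=\EE(\det A_N)^{\beta s/2}.
\end{equation}
At $s=0$ the left side is $w_{N,m}(T)$, by Lemma~\ref{lem:alg} in dimension $N$. Consequently,
\begin{equation}\label{eq:zN}
h_N=\cR_N^{-1}w_{N,m},\qquad z_m(N)=\EE\,w_{N,m}(S_N)=[\tau^m]\,\EE\,w_N(\tau S_N),
\end{equation}
where $[\tau^m]$ extracts a Taylor coefficient. In particular, $z_m(n)=[\tau^m]K(\tau)$.

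\paragraph{Step 3.} We differentiate \eqref{eq:z} at $\nu=n$. With a dot for $\partial_\nu$, the first identity in \eqref{eq:zN} gives
\begin{equation}\label{eq:zdot}
\dot z_m(n)=2(\dot w_{n,m},h_n)-(\dot\cR_nh_n,h_n).
\end{equation}
In all cases of \eqref{eq:w}, $\dot w_\nu(S)=-\frac\beta4w_\nu(S)\log\det(\I_k-SS^*)$. By \eqref{eq:h} and Lemma~\ref{lem:alg}, the first term is
\[
2(\dot w_{n,m},h_n)=-\frac\beta2\,[\tau^m]\,\EE\big[\log\det(\I_k-\tau^2SS^*)\,e^{\tau\xi}\big].
\]
For the second term, take $N=n$ in \eqref{eq:shift} and average over $T=B(V)$:
\[
\EE\big[(\det A)^{\beta s/2}\xi^m/m!\big]=\gamma_n(s)\,(\cR_{n+s}h_n,h_n).
\]
Differentiate at $s=0$. Since $\gamma_n'(0)=\beta\Lambda_k(0)$ and $(\cR_nh_n,h_n)=z_m(n)$,
\[
(\dot\cR_nh_n,h_n)=\frac\beta2\,[\tau^m]\,\EE\big[\log\det A\;e^{\tau\xi}\big]-\beta\Lambda_k(0)z_m(n).
\]
The two expectations are those in \eqref{eq:fur}. Thus \eqref{eq:zdot} becomes
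\begin{equation}\label{eq:key}
\dot z_m(n)=[\tau^m]\ \beta K(\tau)\big(\Lambda_k(0)-\Lambda_k(\tau)\big).
\end{equation}

\paragraph{Step 4.} It remains to identify $z_m$. Appendix~\ref{app:jacobi} shows that
\begin{equation}\label{eq:large}
\EE\,w_N(\tau S_N)=\cN_k(N,\tau)\qquad\text{for all sufficiently large admissible }N.
\end{equation}
By its defining series, $[\tau^m]\cN_k(\nu,\tau)$ is rational in $\nu$. By \eqref{eq:zN} and \eqref{eq:large}, it agrees with $z_m(\nu)$ at infinitely many points, so the two rational functions coincide. By \eqref{eq:zN} and \eqref{eq:key}, the identities
\[
\cN_k(n,\tau)=K(\tau),\qquad\partial_\nu\cN_k(n,\tau)=\beta K(\tau)\big(\Lambda_k(0)-\Lambda_k(\tau)\big)
\]
hold for all Taylor coefficients at $\tau=0$. Both sides of each are real-analytic on $(-1,1)$, so the identities hold on this interval. Dividing the second by the first proves Theorem~\ref{th:main}.\qed

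\subsection{Hypergeometric Formula and Its Reductions}

In two of the cases, the function of matrix argument collapses to a Gauss function for every $k$.

\begin{proposition}[Scalar formulas]\label{pr:scalar}
In Case~(a),
\[
\cN_k(\nu,\tau)=(1-\tau^2)^{-k^2/2}\,{}_2F_1\Big(\frac{\nu-k}2,\frac k2;\frac{\nu+1}2;\tau^2\Big),
\]
so \eqref{eq:improper} holds. In Case~(b), with $r=\lfloor k/2\rfloor$,
\[
\cN_k(\nu,\tau)=(1-\tau^2)^{-2r(k-r)}\,{}_2F_1\Big(-r,\,k-r-\frac\nu2;\frac{1-\nu}2;\tau^2\Big),
\]
so every Lyapunov exponent is a rational function of $\tau^2$.
\end{proposition}

\begin{proof}
Euler's transformation \eqref{eq:euler} produces the stated prefactors and replaces $(a,b)$ by $(c-a,c-b)$.

In Case~(a), $c-b=1/2$. The symbol $[1/2]_\mu$ vanishes unless $\mu=(m)$ is a single row. The binomial formula \eqref{eq:binom} then gives $[1/2]_{(m)}C_{(m)}(1^k)=(k/2)_m$, and the series becomes the stated Gauss series.

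In Case~(b), $c-b=-1$. The symbol $[-1]_\mu$ vanishes unless $\mu$ is a single column. For a column of length $m$, \eqref{eq:binom} gives $[-1]_\mu C_\mu(1^r)=(-r)_m$, and $[u]_\mu=(-2)^m(-u/2)_m$ for every $u$. This yields the terminating series.
\end{proof}

These formulas describe the approach to the degenerate boundary $\tau=1$, which differs sharply between the cases. For improper entries the approach has a square-root singularity. It also affects the smallest exponents at order one when $1-\tau$ is of order $1/n$. Let
\[
\Lambda_k^{\RR}=\frac12\sum_{i=1}^k\Big[\log2+\psi\Big(\frac{n-i+1}2\Big)\Big]
\]
be Newman's value for real entries of variance one, and let $D_u$ be the parabolic cylinder function.

\begin{proposition}[Real--complex crossover]\label{pr:cross}
In Case~(a), the following statements hold.
\begin{enumerate}
\item[(i)] Each $\Lambda_k(\tau)$ is strictly decreasing on $0\le\tau<1$.
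\item[(ii)] As $\tau\uparrow1$ at fixed $n$, $\Lambda_k(\tau)=\Lambda_k^\RR+\kappa\sqrt{1-\tau^2}+O(1-\tau)$, where
\[
\kappa=(k/2)_{1/2}\;\partial_u(u/2)_{1/2}\big|_{u=n-k}>0 .
\]
\item[(iii)] If $n\to\infty$ and $n(1-\tau^2)\to y^2$ with $0\le y<\infty$, then for each fixed $j\ge1$,
\[
\lambda_{n+1-j}\longrightarrow\frac12\psi(j)+\frac12\,\frac{\partial}{\partial u}\log\frac{D_{-u}(y)}{D_{1-u}(y)}\bigg|_{u=j}.
\]
\end{enumerate}
\end{proposition}

\begin{proof}
(i) Write the Gauss function in \eqref{eq:improper} as $\sum_mf_m(\nu)\tau^{2m}$. If $k<n$, all $f_m(n)$ are positive, and
\[
\partial_\nu\log f_m(n)=\sum_{i=0}^{m-1}\Big(\frac1{n-k+2i}-\frac1{n+1+2i}\Big)
\]
is strictly increasing in $m$. The derivative in \eqref{eq:improper} is the mean of this sequence under the weights $f_m(n)\tau^{2m}$, so it increases strictly with $\tau$. If $k=n$, the Gauss function equals $1$ at $\nu=n$, and $\partial_\nu f_m(n)>0$ for $m\ge1$.

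(ii) Put $\zeta=\sqrt{1-\tau^2}$. For $\zeta<1$, the connection formula between $x$ and $1-x$ \cite[\S15.8]{DLMF} reads
\begin{gather*}
{}_2F_1\Big(\frac u2,\frac k2;\frac{u+k+1}2;\tau^2\Big)=\frac{\sqrt\pi\,\Gamma(\frac{u+k+1}2)}{\Gamma(\frac{u+1}2)\Gamma(\frac{k+1}2)}\,\phi_k(u),\\
\phi_k(u)=\sum_{m\ge0}\frac{(-2\zeta)^m}{m!}\,(u/2)_{m/2}\,(k/2)_{m/2}.
\end{gather*}
By the duplication formula for $\psi$, \eqref{eq:improper} becomes
\begin{equation}\label{eq:phi}
\Lambda_k(\tau)=\Lambda_k^\RR-\tfrac12\,\partial_u\log\phi_k(u)\big|_{u=n-k}.
\end{equation}
The term $m=1$ gives (ii).

(iii) Let $u$ lie in a compact subset of $\{\operatorname{Re}u>-1\}$. By Stirling's formula and the bound $(k/2)_{m/2}\le(\frac{k+m}2)^{m/2}$, the term of index $m\ge1$ in $\phi_k$ has modulus at most $Cm^C[e\zeta^2(1+k/m)]^{m/2}$. For $k=n-j$ and $k=n-j+1$, dominated convergence therefore gives, locally uniformly in $u$,
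\[
\phi_k(u)\to\sum_{m\ge0}\frac{(-\sqrt2\,y)^m}{m!}(u/2)_{m/2}=\frac{2^{u/2}\,\Gamma(\frac{u+1}2)}{\sqrt\pi}\,e^{y^2/4}D_{-u}(y).
\]
For $u>0$, the equality follows from $\Gamma(u)e^{y^2/4}D_{-u}(y)=\int_0^\infty t^{u-1}e^{-yt-t^2/2}dt$, and it extends by analyticity. The limit is positive for $u\ge0$, so the logarithmic derivatives converge there. Subtract the two instances of \eqref{eq:phi} and use the duplication formula again.
\end{proof}

For two coupled chains of equal size, the singularity is logarithmic. This is the coupling sensitivity described in \cite{DH,Dai}. An expansion of the following form was proved for a class of positive $2\times2$ matrices in \cite{GG}. Here the constants are explicit for blocks of any size.

\begin{proposition}[Weak coupling]\label{pr:weak}
In Case~(e) with $p=q$, put $a=\beta p/2$. As $\eta\downarrow0$,
\[
\lambda_1-\frac12\log(1+\tau)=\frac12\psi(a)+\frac{\psi'(a)}{8\log(1/\eta)+4\psi(1)-4\psi(a)}+O(\eta^4).
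\]
\end{proposition}

\begin{proof}
Since $4\tau/(1+\tau)^2=1-\eta^4$, Theorem~\ref{th:main} shows that the left side equals
\[
\tfrac12\psi(2a)-\tfrac14\tfrac{d}{da}\log{}_2F_1(a,a;2a;1-\eta^4).
\]
The logarithmic connection formula \cite[\S15.8]{DLMF} gives
\[
{}_2F_1(a,a;2a;1-\eta^4)=\frac{\Gamma(2a)}{\Gamma(a)^2}\big[4\log(1/\eta)+2\psi(1)-2\psi(a)\big]\big(1+O(\eta^4)\big).
\]
The error is locally uniform in $\operatorname{Re}a>0$, so the expansion may be differentiated in $a$.
\end{proof}

\subsection{The Deep Conjugate-Mixing Ensemble}

We now return to the ensemble of \cite{Kan}, with $L$ square factors in place of two.

\begin{proposition}[Doubling of the upper half of the spectrum]\label{pr:deep}
Fix $n$, $v>0$, $\tau\in(-1,1)$ and $c_1,c_2\in\CC\setminus\{0\}$. Let $W_1,W_2,\dots$ be as in Case~(a), and put
\[
H_L=v^{L/2}W_L\cdots W_1,\qquad Q_L=c_1H_L+c_2\overline{H_L}+Z .
\]
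Here $Z$ is an independent matrix with i.i.d.\ centered complex Gaussian entries of variance $v_z\ge0$ and any pseudo-variance. Let $\hat\lambda_i=\lambda_i+\frac12\log v$, with $\lambda_i$ given by \eqref{eq:improper}. Then, almost surely, for $1\le j\le n$,
\[
\lim_{L\to\infty}\frac1L\log s_j(Q_L)=\begin{cases}\hat\lambda_{\lceil j/2\rceil}&\text{if }v_z=0,\\\max(\hat\lambda_{\lceil j/2\rceil},0)&\text{if }v_z>0.\end{cases}
\]
\end{proposition}

Thus a conjugate channel of any fixed nonzero strength removes the lower half of the Lyapunov spectrum and doubles the upper half. The proof is in Appendix~\ref{app:deep}.

\section{Analytical Validation}\label{sc:valid}

The following comparisons are not used in the proofs. The first two test \eqref{eq:main} at the far end of the range of $\tau$. The other two test its full dependence on $\tau$ at $k=n$, where the continuation in the dimension is essential.
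\begin{itemize}
\item In Case~(a), Proposition~\ref{pr:cross}(ii) recovers the real spectrum of \cite{New} as $\tau\to1$.
\item In Case~(b), the Chu--Vandermonde sum shows that the correction to $\Lambda_k(0)$ tends to $\frac12\sum_{i=0}^{r-1}(n-1-2i)^{-1}$ as $\tau\to1$. Hence $\lambda_{2i-1}$ and $\lambda_{2i}$ both tend to $\frac12\psi(n-2i+2)$. This is the quaternion spectrum \cite{Kar,Ips} with its twofold degeneracy.
\item In Case~(a) with $n=1$, $|W|^2$ is an exponential variable times $1+\tau\cos\vartheta$, where $\vartheta$ is uniform. Thus
\[
\Lambda_1(\tau)-\Lambda_1(0)=\frac12\log\frac{1+\sqrt{1-\tau^2}}2=-\frac14\sum_{m\ge1}\frac{(1/2)_m}{m\cdot m!}\,\tau^{2m},
\]
in agreement with \eqref{eq:improper}.
\item In Case~(c) with $n=2$, the determinant of $W$ is $\frac12(E_1+E_2)(\tau+x)$, where $E_1,E_2$ are exponential and $x$ is uniform on $[-1,1]$. Thus
\[
\Lambda_2(\tau)-\Lambda_2(0)=\sum_{m\ge1}\frac{\tau^{2m}}{2m(2m-1)} .
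\]
Theorem~\ref{th:main} gives the same series, because $\cN_2=(1-\tau^2)^{-1}{}_2F_1(\frac{\nu-2}2,-\frac12;\frac{\nu-1}2;\tau^2)$.
\end{itemize}

\section{Conclusions}\label{sc:conc}

Products of i.i.d.\ square Gaussian matrices with covariance proportional to $\mathrm{id}+\tau\sigma$, $|\tau|<1$, are exactly solvable for every involutive $*$-automorphism $\sigma$. Reversibility takes the place of isotropy and determines the stationary law on each Grassmannian. One derivative in the dimension then gives the whole Lyapunov spectrum. Improper matrices, widely linear layers and coupled chains are covered by the same formula.

Several questions remain. Our symmetry argument uses factors of equal size and equal $\tau$, so it does not cover the unequal widths and pseudo-variances allowed in \cite{Kan}. We have not determined the joint stationary law of a full flag or the variances of the finite-depth exponents. It would also be useful to know whether other Gaussian covariances lead to reversible chains.

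\appendix

\section{Fundamentals of Hypergeometric Functions of Matrix Argument}\label{app:jack}

The facts below can be found in \cite{Kaneko,Yan} and \cite[Chs.~12--13]{LogGas}. For a partition $\mu$ with at most $r$ parts, let $C_\mu$ be the Jack polynomial with parameter $\alpha>0$, normalized by $\sum_{|\mu|=m}C_\mu(t)=(t_1+\dots+t_r)^m$. Put $[u]_\mu=\prod_i(u-\frac{i-1}\alpha)_{\mu_i}$ and $1^r=(1,\dots,1)$. Then
\begin{gather}
F_r^{(\alpha)}(a,b;c;x)=\sum_\mu\frac{[a]_\mu[b]_\mu}{[c]_\mu}\,\frac{C_\mu(1^r)}{|\mu|!}\,x^{|\mu|},\notag\\
(1-x)^{-ru}=\sum_\mu[u]_\mu\frac{C_\mu(1^r)}{|\mu|!}\,x^{|\mu|}.\label{eq:binom}
\end{gather}
The first series converges locally uniformly in all four variables for $|x|<1$ and $\operatorname{Re}c>(r-1)/\alpha$, by comparison with \eqref{eq:binom} for large $u$. The Euler and Pfaff transformations are
\begin{align}
F_r^{(\alpha)}(a,b;c;x)&=(1-x)^{r(c-a-b)}F_r^{(\alpha)}(c-a,c-b;c;x)\label{eq:euler}\\
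&=(1-x)^{-ra}F_r^{(\alpha)}\big(a,c-b;c;\tfrac x{x-1}\big).\notag
\end{align}
The second continues the function analytically to all $x<0$. This is its meaning in \eqref{eq:N} for Case~(e) with $\tau<0$.

Put $\ell=1+(r-1)/\alpha$. For $a,\,c-a>\ell-1$, the Jacobi law $\mathcal J_{a,c}$ on $(0,1)^r$ has density proportional to
\[
\prod_{i<j}|t_i-t_j|^{2/\alpha}\prod_it_i^{a-\ell}(1-t_i)^{c-a-\ell}.
\]
For $x<1$ it satisfies
\begin{equation}\label{eq:int}
\int\prod_i(1-xt_i)^{-b}\,d\mathcal J_{a,c}(t)=F_r^{(\alpha)}(a,b;c;x).
\end{equation}

\section{Normalizing Constant in Large Dimension}\label{app:jacobi}

We prove \eqref{eq:large}, with the parameters of Table~\ref{tb:par} evaluated at $\nu=N$. Let $G\in\FF^{N\times k}$ be standard Gaussian, with $N$ so large that the Wishart matrices below have densities. We may write $B(G)=\rho_{A^{1/2}}S_N$, where $S_N$ is independent of $A=G^*G$. The density of $S_N$ at $S$ is therefore proportional to the joint density of $(A,B(G))$ at $(\I_k,S)$.

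\paragraph{Cases (a)--(d).} The space $\cS$ consists, respectively, of the complex symmetric, complex antisymmetric, real antisymmetric and quaternion anti-Hermitian matrices. Let $t_1,\dots,t_r$ be the eigenvalues of $SS^*$. In (b) and (c) they come in pairs; we list each pair once and omit the forced zero when $k$ is odd. The classical polar-coordinate formulas on these four spaces \cite[Ch.~I, \S5]{Hel} send Lebesgue measure to a multiple of
\[
\prod_{i<j}|t_i-t_j|^{2/\alpha}\prod_it_i^{a-\ell}\,dt .
\]
Explicitly, $a-\ell$ is $0$ in (a) and $\frac12$ in (d). For even and odd $k$ respectively, it is $0$ and $2$ in (b), and $-\frac12$ and $\frac12$ in (c).

The pair $(A,B(G))$ is a linear system of coordinates for a single Wishart matrix $M$ with $\Tr M=\Tr A$. This $M$ is the Gram matrix of $G$, read as follows:
\begin{center}
\renewcommand{\arraystretch}{1.2}
\begin{tabular}{|c||l|c|}
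\hline
Case&$G$ is read as&Exponent of $\det M$ in \eqref{eq:wishart}\\\hline\hline
(a)&$(X,Y)\in\RR^{N\times2k}$, where $G=X+iY$&$(N-2k-1)/2$\\
(b)&an element of $\HH^{(N/2)\times k}$&$N-2k+1$\\
(c)&an element of $\CC^{(N/2)\times k}$&$N/2-k$\\
(d)&$(X,Y)\in\CC^{N\times2k}$, where $G=X+Yj$&$N-2k$\\\hline
\end{tabular}
\end{center}
At $(\I_k,S)$, the eigenvalues of $M$ are $(1\pm\sqrt{t_i})/2$ in (a) and (d). In (b) and (c) they are $1\pm\sqrt{t_i}$, with an additional $1$ when $k$ is odd. Thus $\det M$ is proportional to $\prod_i(1-t_i)$. Each exponent in the table equals $c-a-\ell$, so $t\sim\mathcal J_{a,c}$. Since $w_N(\tau S)=\prod_i(1-\tau^2t_i)^{-b}$, \eqref{eq:int} gives \eqref{eq:large}.

\paragraph{Case (e).} The matrices $(A\pm B(G))/2$ are independent Wishart matrices with $(N\pm\delta)/2$ degrees of freedom. The eigenvalues $t_i$ of $(\I_k+S_N)/2$ therefore have law $\mathcal J_{a,c}$. Moreover,
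\[
w_N(\tau S_N)=\prod_i(1+\tau-2\tau t_i)^{-a}\,d_i^{\,a-c},\qquad d_i=1-\tau+2\tau t_i .
\]
Substitute $u_i=(1+\tau)t_i/d_i$, which is a bijection of $(0,1)$. With $x=4\tau/(1+\tau)^2$,
\begin{gather*}
1-u_i=\frac{(1-\tau)(1-t_i)}{d_i},\qquad u_i-u_j=\frac{(1-\tau^2)(t_i-t_j)}{d_id_j},\\
1-xu_i=\frac{(1-\tau)(1+\tau-2\tau t_i)}{(1+\tau)d_i}.
\end{gather*}
It follows that $d\mathcal J_{a,c}(u)=\prod_i\big[(1+\tau)^a(1-\tau)^{c-a}d_i^{-c}\big]\,d\mathcal J_{a,c}(t)$. Applying \eqref{eq:int} in the variables $u$ gives
\[
F_k^{(\alpha)}(a,a;c;x)=(1+\tau)^{2ka}(1-\tau)^{k(c-2a)}\,\EE\,w_N(\tau S_N).
\]
Since $2a-c=\beta\delta/2$, this is \eqref{eq:large}.

\section{Singular Values of the Deep Conjugate-Mixing Ensemble}\label{app:deep}

We prove Proposition~\ref{pr:deep}. Let $M=v^{L/2}W_{L-1}\cdots W_2$ have singular values $m_1\ge\dots\ge m_n$. Then $L^{-1}\log m_i\to\hat\lambda_i$ almost surely. Put $\chi=1$ if $v_z>0$ and $\chi=0$ otherwise. For fixed $j$, set
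\[
\Pi_j=\prod_{l\le j}\max(m_{\lceil l/2\rceil},\chi).
\]
The triple $(W_L,W_1,Z)$ is independent of $M$. It is a nondegenerate Gaussian vector on a real vector space $E$, and neither $E$ nor its law depends on $L$. For $(X,Y,Z)\in E$, let $P(X,Y,Z)$ be the sum of the squared moduli of the $j\times j$ minors of
\[
\Phi=c_1XMY+c_2\overline{XMY}+Z .
\]
This is a nonnegative real polynomial of degree at most $4j$, and it is comparable to $\prod_{l\le j}s_l(\Phi)^2$. We claim that
\begin{equation}\label{eq:sup}
\sup_{\|X\|,\|Y\|,\|Z\|\le1}P\ \asymp\ \Pi_j^2,
\end{equation}
with constants independent of $M$.

Weyl's inequality gives $s_l(\Phi)\le(|c_1|+|c_2|)m_{\lceil l/2\rceil}+\chi$, which proves the upper bound.

For the lower bound, split the coordinates into consecutive pairs, with a last singleton if $n$ is odd. Let $u=(1,\sqrt{-1})^\top/\sqrt2$, so that $u\perp\bar u$. Using the singular value decomposition of $M$, choose contractions $X,Y$ such that $XMY$ is block diagonal, with $i$th block $m_iuu^*$ if $m_i\ge\chi$ and zero otherwise. On a singleton, replace $uu^*$ by a phase $\omega$ with $|c_1\omega+c_2\bar\omega|=|c_1|+|c_2|$. If $v_z>0$, the support of $Z$ contains $\omega'\RR^{n\times n}$ for some phase $\omega'$. Take $Z$ equal to $\omega'$ times the identity on the zero blocks and zero elsewhere. Every singular value of the $i$th block of $\Phi$ is then at least $\min(|c_1|,|c_2|,1)\max(m_i,\chi)$. This proves \eqref{eq:sup}.

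All norms on the polynomials of degree at most $4j$ on $E$ are equivalent, so $\EE[P\mid M]\asymp\Pi_j^2$. The Carbery--Wright inequality \cite{CW} states that a nonzero polynomial $P$ of degree at most $D$ in Gaussian variables satisfies $\PP(|P|\le t\,\EE|P|)\le CDt^{1/D}$. Together with Markov's inequality, it gives
\[
\PP\Big(\big|\log P(W_L,W_1,Z)-2\log\Pi_j\big|>\sqrt L\Big)\le C'e^{-\sqrt L/(4j)} .
\]
This is summable in $L$. By the Borel--Cantelli lemma, $\sum_{l\le j}\log s_l(Q_L)=\log\Pi_j+o(L)$ almost surely. Taking differences in $j$ completes the proof.\qed

\end{document}
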